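# Approximation Capability in $C(\bar{\mathbf R}^n)$ by Networks with Unbounded Sigmoidal Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many hidden layers are needed for uniform approximation on the whole space when the sigmoidal function is *unbounded*. We consider tame sigmoidal functions, a class that includes all those built piecewise from arithmetic operations, exp and log. For these, three hidden layers always suffice, and two do not always suffice. We also determine exactly which singularities one hidden layer with positive weights can tolerate. In particular, boundedness is not necessary, contrary to a conjecture of Chen, Chen and Liu, and we find the condition that replaces it in this setting.

## 1 Introduction

In [1], Chen, Chen and Liu proved that one hidden layer with any bounded sigmoidal function approximates every function in $C(\bar{\mathbf R}^n)$. The monotone case is due to Ito [2]. In this paper, we show that for tame sigmoidal functions boundedness can be dropped altogether, at the cost of at most two more hidden layers. Both can be needed.

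It was conjectured in [1] that boundedness is necessary for the approximation theorem on the line. This is false (Example 1). For tame functions and positive weights we give a necessary and sufficient condition. It concerns the form of the singularities rather than their size: a pole of any order is harmless, while a logarithm may not be.

The problem belongs to the whole space. On a compact set, the setting of [3] [4], small weights keep the singular points out of reach. On the line, every nonconstant first-layer neuron meets all of them.

The closest later result is that of van Nuland [5]. He showed that one hidden layer suffices if and only if it approximates a single nonzero function vanishing at infinity, and verified this for continuous, non-polynomial, asymptotically polynomial activations. His criterion leaves open when singularities can be removed. Voigtlaender [6] showed that, for complex-valued networks, holomorphic activations with isolated singularities fail with one hidden layer.

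We begin by fixing terms.

**Definition 1.** A function $\sigma:\mathbf R\to\mathbf R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. A function is *tame* if it is definable in a fixed o-minimal expansion of the real exponential field (see the Appendix). A *singular point* is a point near which the function is unbounded. A tame function has finitely many.

*Note:* "Nonconstant" will mean that the function is not constant even after finitely many points are deleted.

**Definition 2.** $C(\bar{\mathbf R}^n)$ consists of the continuous functions having a finite limit as $|x|\to\infty$. Let $\mathcal N_0(\mathbf R^n)$ be the affine functions, and let $\mathcal N_\ell(\mathbf R^n)$ be the span of $1$ and all $\sigma(v)$ with $v\in\mathcal N_{\ell-1}(\mathbf R^n)$. The *depth* $d(\sigma)$ is the least $\ell$ such that, for every $n$, each $f\in C(\bar{\mathbf R}^n)$ is a uniform limit on $\mathbf R^n$ of elements of $\mathcal N_\ell(\mathbf R^n)$.

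**Definition 3.** A tame germ $\phi$ at $0+$ is *regular* if, for some $k$,
$$\phi(x)=\Pi(x)+O(|\log x|^k),\qquad x\downarrow0,$$
where the *principal part* $\Pi$ is a finite linear combination of functions $x^{-\lambda}(\log x)^\nu$ with $\lambda>0$ and $\nu\in\{0,1,\dots\}$. The principal part is unique. We call $\sigma$ regular if all its germs $\sigma(p\pm x)$ are regular.

Let $\sigma$ be regular, with singular points $p_1,\dots,p_r$. Extend each principal part by its formula to the whole half-line on its side of $p_j$, and by zero elsewhere. Subtracting all of them from $\sigma$ leaves a locally integrable sigmoidal function $\sigma_0$. We call $\sigma$ *balanced* if $\sum_j\sigma_0(p_j+x)$ is bounded near $x=0$.

**Example 1.** Let $\sigma(x)=1+1/x$ for $x>0$, $\sigma(x)=-1/x$ for $x<0$, and $\sigma(0)=0$. In [1] this function is said to fail. However, $2\sigma(2x)-\sigma(x)$ is the unit step function, so the approximation theorems of [1] hold for it.

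**Example 2.** The germs $x^{-\sqrt2}$ and $\log\log(1/x)$ are regular. The germs $e^{1/x}$, $1/(x\log x)$ and $\exp\sqrt{\log(1/x)}$ are not.

## 2 Main Results

Throughout, $\sigma$ is a tame sigmoidal function. For $s>0$ we write
$$g_{b,s}(x)=g\big((x-b)/s\big),\qquad D_s\phi(x)=\phi(x/s).$$

**Theorem 1** *The sums*
$$c_0+\sum_{i=1}^Nc_i\,\sigma(y_ix+\theta_i),\qquad y_i>0,\tag{1}$$
*approximate every $f\in C(\bar{\mathbf R}^1)$ uniformly if and only if $\sigma$ is regular. In that case $d(\sigma)=1$.*

**Proof of Theorem 1.**

Two lemmas are needed. The first is a variant of the criterion in [5].

**Lemma 1** *If $g$ is tame, bounded and nonconstant, then the uniformly closed span of its translates contains a nonzero even function in $C_0(\mathbf R)$. Consequently, $d(\sigma)$ is the least $\ell$ for which $\mathcal N_\ell(\mathbf R)$ contains a bounded nonconstant function.*

**Proof.** The function $g$ has bounded variation. The average $N^{-1}\sum_{i=0}^{N-1}g(x+ih/N)$ differs from $g_h(x)=h^{-1}\int_0^hg(x+t)\,dt$ by at most $\mathrm{Var}(g)/N$. So $g_h$ lies in the closed span, and it is nonconstant for small $h$.

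Then $\psi=g_h(\cdot+1)-g_h$ is a nonzero element of $C_0\cap L^1$, and $\int\psi(x+t)\psi(t)\,dt$ is the required function. The second assertion follows from Theorem A (see Appendix), since a good approximation to a nonconstant $f$ is itself bounded and nonconstant. □

**Lemma 2** *For a tame germ $\phi$ at $0+$ the following are equivalent:*

(i) *$\phi$ is regular;*

(ii) *the dilates $D_s\phi$ span a finite-dimensional space modulo bounded germs;*

(iii) *some nontrivial combination of the $D_s\phi$, with distinct $s$, is regular.*

**Proof.** (i) ⇒ (ii). We have
$$D_s\big(x^{-\lambda}(\log x)^\nu\big)=s^\lambda x^{-\lambda}(\log x-\log s)^\nu.\tag{2}$$
Let $u(t)=(\phi-\Pi)(e^{-t})=O(t^k)$. The derivative $u^{(k)}$ has a limit at $+\infty$, which must be finite. Taylor's formula gives
$$u^{(i)}(t+\log s)=\sum_{l<k-i}u^{(i+l)}(t)\frac{(\log s)^l}{l!}+O(1),\qquad i<k.\tag{3}$$
This proves (ii). The implication (ii) ⇒ (iii) is immediate.

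(iii) ⇒ (i). Apply to the given combination a second nontrivial one that makes it bounded. The product is nontrivial, as its largest dilation shows. So $u(t)=\phi(e^{-t})$, which we may take continuous on $[0,\infty)$, satisfies
$$\sum_{i=0}^Nc_iu(t+a_i)=O(1),\qquad 0=a_0<\dots<a_N,\quad c_i\ne0.$$
Solving for the last term shows that $u$ grows at most exponentially. Its Laplace transform $\tilde u$ satisfies $P\tilde u=Q$, where $P(z)=\sum c_ie^{a_iz}$, $Q$ is holomorphic for $\operatorname{Re}z>0$, and $Q(z)=O(1/z)$ as $z\downarrow0$.

The function $P$ has finitely many real zeros. Subtract from $u$ the combination of functions $t^\nu e^{\lambda t}$, $\lambda>0$, that removes the poles of $\tilde u$ on $(0,\infty)$. The difference $w$ is tame, so it eventually has one sign and $|w|$ is eventually monotone.

By Theorem B, the Laplace integral of $w$ converges for all $z>0$. It is $O(z^{-k-1})$ as $z\downarrow0$, where $k$ is the order of $P$ at $0$. If $|w|$ is unbounded, it eventually increases, and then
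$$e^{-1}t\,|w(t)|\le\int_t^\infty|w(\tau)|e^{-\tau/t}\,d\tau=O(t^{k+1}).$$
In either case $w=O(t^k)$, which is (i). □

*Necessity.* If the sums (1) approximate, then some nonempty sum $\sum c_i\sigma_{b_i,s_i}$, with $c_i\neq0$ and distinct pairs $(b_i,s_i)$, is bounded. Suppose that some right germ $\sigma(p+x)$ is irregular, and take the largest such $p$. Put $z=\max_i(b_i+ps_i)$.

The terms not attaining this maximum have regular right germs at $z$. The remaining terms have distinct $s_i$, so their sum has an irregular right germ at $z$ by Lemma 2. This contradicts boundedness. Left germs are treated in the same way.

*Sufficiency.* Let $\sigma$ be regular. By Lemma 1 and Theorem A, it is enough to find a bounded nonconstant sum (1), because signs of weights do not matter for an even function. We may assume that $\sigma$ is unbounded.

Let $\phi_j$ be the two-sided germ $\sigma(p_j+x)$ modulo bounded germs. Write $\phi_j=\phi_j^++\phi_j^0$, where $\phi_j^0$ is the class of $\sigma_0(p_j+x)$. The dilates of the $\phi_j^+$ and the $\phi_j^0$ span a finite-dimensional space $G=G^+\oplus G^0$. By (2) and (3):

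- On $G^+$, the entries of $D_s$ are combinations of $s^\lambda(\log s)^\nu$ with $\lambda>0$, and its eigenvalues are of the form $s^\lambda$.
- On $G^0$, $D_s$ is unipotent, with entries polynomial in $\log s$.

Let $T$ be the ring of finite sums $\sum c\,e^{-\mathrm ib\xi}$ with $c,b$ real. It is an integral domain. Put
$$\Psi(\xi,s)=\sum_je^{-\mathrm ip_js\xi}D_s\phi_j .$$
Collecting the germs at each point shows that $v=\sum c_i\sigma_{b_i,s_i}$ is bounded if and only if
$$\sum_ic_ie^{-\mathrm ib_i\xi}\,\Psi(\xi,s_i)\equiv0.\tag{4}$$
In that case the principal parts cancel identically, so $v=\sum c_i(\sigma_0)_{b_i,s_i}$.

Let $m$ be the Fourier transform of the distribution $\sigma_0'$. The function $\sigma_0$ is a sigmoidal function of bounded variation plus a compactly supported integrable function. Hence $m$ is continuous and $m(0)=1$.

Suppose that every bounded $v$ is constant. Then every $T$-linear relation among the vectors $\Psi(\xi,s)$ also holds among the functions $m(s\xi)$. Choose a maximal $T$-independent family $\Psi(\cdot,s_1),\dots,\Psi(\cdot,s_q)$, and a nonzero $q\times q$ minor $\Delta(\xi)$ of it in a real basis of $G$. Cramer's rule gives
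$$\Delta(\xi)\Psi(\xi,s)=\sum_kL_k\big(\Psi(\xi,s)\big)\,\Psi(\xi,s_k),$$
where the linear forms $L_k$ have coefficients in $T$ and do not depend on $s$. Transfer this relation to $m$ and fix $\xi>0$ with $\Delta(\xi)\ne0$. Since $\Psi(\xi,s)=D_{1/\xi}\Psi(1,s\xi)$, we obtain a linear map $F:G\to\mathbf C$ such that
$$m(s)=\sum_je^{-\mathrm ip_js}F(D_s\phi_j),\qquad s>0.\tag{5}$$

Piecewise monotonicity gives $\int|\sigma_0(x+h)-\sigma_0(x)|\,dx=O(h|\log h|^k)$ for some $k$ as $h\downarrow0$. Taking the Fourier transform at $s=\pi/h$ yields $m(s)=O((\log s)^k)$ as $s\to\infty$. A nonzero trigonometric polynomial does not tend to zero, so all terms of (5) with $\lambda>0$ vanish. Thus
$$m(s)=\sum_je^{-\mathrm ip_js}Q_j(\log s),\qquad Q_j(\log s)=F(D_s\phi_j^0),$$
with polynomials $Q_j$. Letting $s\downarrow0$ gives $\sum_jQ_j\equiv1$.

Let $K_j$ be the real tempered distribution whose Fourier transform is the function equal to $Q_j(\log\xi)$ for $\xi>0$. The $l$-th derivative of this transform is $O(|\xi|^{1-l})$ at infinity, so $K_j$ is smooth away from $0$. We have $\sigma_0'=\sum_jK_j(\cdot-p_j)$, and $\sum_jK_j$ is the Dirac mass.

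Therefore $\sum_j\sigma_0(p_j+x)$ is a step function plus a smooth function near $0$. This says that $\sum_j\phi_j^0=0$, whence $\sum_jQ_j\equiv0$, a contradiction. □

Theorem 1 of [1] allows different limits at $-\infty$ and $+\infty$, and it is the statement to which the conjecture refers. It requires one more condition.

**Theorem 2** *The sums (1) uniformly approximate every continuous function with finite limits at $-\infty$ and $+\infty$ if and only if $\sigma$ is regular and balanced.*

**Proof of Theorem 2.**

By Theorem 1 we may assume that $\sigma$ is regular. The property then holds if and only if (4) has a solution with $\sum c_i\ne0$. Indeed, $\sum c_i$ is the difference between the two limits of $v$, and the continuous average $v_h$ from Lemma 1 has the same limits.

Given such a solution, set $\xi=0$ and project to $G^0$. This gives $(\sum c_iD_{s_i})\sum_j\phi_j^0=0$. The operator is a nonzero scalar plus a nilpotent operator, so $\sigma$ is balanced.

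Conversely, let $\sigma$ be balanced. Let $T_0\subset T$ consist of the sums with frequencies in the group generated by the $p_j$. This is a Laurent polynomial ring in finitely many variables. Let $\mathfrak m$ be its ideal of sums vanishing at $\xi=0$.

Put $X=T_0\otimes G$, and let $Y$ be the submodule generated by $\Psi_k=\Psi(\cdot,2^k)$, $k\ge0$. By Theorem C, there is $N\ge1$ with $Y\cap\mathfrak m^NX\subset\mathfrak mY$.

Define $S(c(\xi)\phi)=c(2\xi)D_2\phi$, so that $S\Psi_k=\Psi_{k+1}$. Since $e^{-2\mathrm ib\xi}-1\equiv2(e^{-\mathrm ib\xi}-1)$ modulo $\mathfrak m^2$, the map $S$ acts on $\mathfrak m^lX/\mathfrak m^{l+1}X$ as $2^lD_2$. Hence all its eigenvalues on the finite-dimensional space $(G^++\mathfrak mX)/\mathfrak m^NX$ exceed $1$. Let $P$ be its characteristic polynomial there.

Balance means that $\Psi_0\in G^++\mathfrak mX$. Therefore $P(S)\Psi_0\in Y\cap\mathfrak m^NX\subset\mathfrak mY$. This is a relation (4) with $\sum c_i=P(1)\ne0$. □

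**Corollary 1** *If $\sigma(x)+\sigma(-x)\equiv1$, then Theorems 1 and 2 hold with weights of either sign. In particular, $d(\sigma)=1$ if and only if $\sigma$ is regular.*

**Remark.** Without this symmetry the conditions remain sufficient for weights of either sign, but they need not be necessary: $\sigma(x)-\sigma(-x)$ cancels any even singularity at the origin.

**Examples.** Let $H(x)=(1+\operatorname{sgn}x)/2$, and give both functions below the value $1/2$ at $0$.

The function $H(x)+\operatorname{sgn}(x)\log(1+1/|x|)$ is regular but not balanced. It has depth $1$, yet Theorem 1 of [1] fails for it.

The function $\sigma(x)=H(x)+\operatorname{sgn}(x)(e^{1/|x|}-1)$ is irregular, and $\sigma(\sigma(x)-1/2)$ is bounded and nonconstant. So its depth is $2$.

From now on, neither the singularities nor the weights are restricted.

**Theorem 3** *Every tame sigmoidal function satisfies $d(\sigma)\le3$.*

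**Proof of Theorem 3.**

By Theorem 1 we may assume that $\sigma$ is irregular. The first layer will supply two functions with prescribed contact. The second will turn them into a function that omits an interval of values. The third will place the singular points of $\sigma$ inside that interval.

The next configuration is of the kind familiar from ridge function interpolation [7].

**Lemma 3** *Given distinct $p_1,\dots,p_r$ and an integer $M\ge1$, there is a set $\Gamma$ of $M^r$ pairs $(b,s)$, $s>0$, on which each function $b+p_js$ takes $M^{r-1}$ values, each $M$ times. The values for different $j$ are different.*

**Proof.** Take the pairs $(0,1)+\sum_{i=1}^rk_it^i(-p_i,1)$ with integers $0\le k_i<M$. Then $b+p_js=p_j+\sum_{i\ne j}k_it^i(p_j-p_i)$. For small $t>0$, this number is close to $p_j$ and determines all $k_i$ with $i\neq j$. □

**Lemma 4** *There is an unbounded $\rho\in\mathcal N_1(\mathbf R)$ each of whose one-sided germs is bounded or irregular.*

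**Proof.** Apply Lemma 3 to the singular points of $\sigma$, and put $\rho=\sum_\Gamma c_{b,s}\sigma_{b,s}$. Modulo bounded germs, each one-sided germ of $\rho$ at a point $b+p_js$ is a combination of $M$ distinct dilates of a single germ of $\sigma$.

Require this combination to be bounded whenever that germ of $\sigma$ is regular. By Lemma 2, this imposes $O(M^{r-1})$ linear conditions on $M^r$ coefficients, so there is a nonzero solution for large $M$. The remaining combinations are trivial or irregular, again by Lemma 2, and at least one is nontrivial. □

**Lemma 5** *Let $a_1,\dots,a_h\in(-R,R)$ be distinct, $h\geq1$, and let $\alpha_j,\beta_j$ be real. There are $u,w\in\mathcal N_1(\mathbf R)$ such that:*

(a) *$u$ is unbounded above, and $|w|\le C(1+|u|)$ on $\mathbf R$;*

(b) *$\{|u|\le R\}$ is a nonempty finite union of disjoint intervals, each mapped by $u$ homeomorphically onto $[-R,R]$;*

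(c) *on each of these intervals $w=W(u)$, where $W\in C^1[-R,R]$ may depend on the interval, $W(a_j)=\alpha_j$ and $W'(a_j)=\beta_j$.*

**Proof.** *Step 1: many functions with few singular points.* Put $q=2h$. Let $r$ now be the number of singular points of $\rho$, and apply Lemma 3 to them with $M=2rq$. Let $V$ be the span of $1$ and the $\rho_{b,s}$, $(b,s)\in\Gamma$.

A *singular side* is a point together with a direction from which some element of $V$ is unbounded. It has one of at most $2r$ types, according to the germ of $\rho$ that produces it. Exactly $M$ generators are unbounded there, and by Lemma 2 they are independent modulo bounded germs. Different sides of one type involve disjoint sets of generators.

For a singular side $e$, let $E_e\subset V^*$ be the annihilator of the functions that vanish near $e$. Any set $J$ of singular sides contains at least $|J|/(2r)$ of one type. No nontrivial combination of their generators vanishes near all of them. Hence
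$$\dim\sum_{e\in J}E_e\ge q|J|.\tag{6}$$

At each singular side, the elements of $V$ whose growth is not maximal form a proper subspace. Choose $v_0$ outside all these subspaces. Then every $w\in V$ satisfies $|w|\le C_w(1+|v_0|)$. After a change of sign if necessary, $v_0\to+\infty$ on at least one side. Number the sides on which this happens $1,\dots,N$.

Choose short disjoint open intervals $I_i$ adjoining these sides, on which $V$ consists of $C^{\dim V}$ functions and $v_0'\neq0$. Let $\gamma(x)\in V^*$ be evaluation at $x$. By the Wronskian criterion in the Appendix, we can also arrange that $\gamma$ spans $E_i$ on every subinterval of $I_i$.

Take $c$ large, and let $\Omega$ be a small open neighbourhood of $v_0-c$ in $V$. Each $v\in\Omega$ has exactly one zero $x_i(v)$ in each $I_i$. For $t<1/2$, the set $\{|v|\le t\}$ consists of $N$ intervals mapped diffeomorphically onto $[-t,t]$. Moreover, $v$ is unbounded above and $1+|v|$ is comparable to $1+|v_0|$. The derivative of $x_i$ in the direction $w\in V$ is
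$$-\,w(x_i)/v'(x_i).\tag{7}$$

*Step 2: freely chosen points.* We claim that, for any index set $J$, the vectors $\gamma^{(l)}(x_i)$, $i\in J$, $0\le l<q$, are independent for a dense set of $(x_i)\in\prod_JI_i$. The argument follows Rado's theorem on independent transversals [8].

Let $O_i(x)$ be the span of $\gamma^{(l)}(x)$, $l<q$. For any subspace $F\subset V^*$, the Wronskian criterion applied in $(F+E_i)/F$ gives
$$\dim(F+O_i(x))=\min\{\dim F+q,\ \dim(F+E_i)\}$$
for all but finitely many $x\in I_i$. Replace the $E_i$ by spaces $O_i(x_i)$ one at a time, choosing $x_i$ so that this holds for every sum $F$ of the other current spaces. Each replacement preserves (6), and $x_i$ can be taken in any subinterval. The claim follows.

*Step 3: the zeros of one function.* This step adapts the general position theorem for hyperplane sections of curves [9, Ch. III]. Shrink $\Omega$ to a nonempty open set on which each subfamily of the vectors $\gamma(x_i(v))$ is either always independent or always dependent.

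If two of these vectors are dependent, they are equal, since both take the value $1$ on the constant function $1$. Let $J_0$ contain one index from each class of equal vectors. We claim that the family indexed by $J_0$ is independent.

Otherwise, take a minimal dependent $J\subset J_0$. Then $|J|\ge3$, and
$$\sum_{i\in J}\kappa_i(v)\gamma(x_i(v))=0$$
with nowhere vanishing $C^1$ coefficients. Let $P$ be the span of these vectors, so that $\dim P=|J|-1$. Fix $l\in J$. For $i\in J\setminus\{l\}$, choose $w\in V$ equal to $1$ at $x_i$ and to $0$ at the $x_j$ with $j\in J\setminus\{i,l\}$. Differentiating the relation in the direction $w$ gives, by (7),
$$\gamma'(x_i)\in P+\mathbf R\gamma'(x_l).$$

So the $2(|J|-1)$ vectors $\gamma(x_i),\gamma'(x_i)$, $i\in J\setminus\{l\}$, lie in a space of dimension at most $|J|$. They are therefore dependent for every $v\in\Omega$. But by (7) the map $v\mapsto(x_i(v))_{i\in J\setminus\{l\}}$ is a submersion, so its image is open. This contradicts Step 2.

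Consequently $v\mapsto(x_i(v))_{i\in J_0}$ is a submersion. By Step 2, we can fix $v\in\Omega$ for which the vectors $\gamma^{(l)}(x_i(v))$, $i\in J_0$, $l<q$, are independent.

*Step 4: interpolation.* For $w\in V$ and small $t$, put $w_i(t)=w(x_i(v-t))$. Then $w=w_i(v)$ near $x_i(v)$, and indices in one class give the same $w_i$. By Step 3, the numbers $w_i^{(l)}(0)$, $i\in J_0$, $l<q$, can be prescribed freely.

As $\epsilon\downarrow0$, the successive divided differences of $w_i$ on the nodes $\epsilon a_1,\epsilon a_1,\dots,\epsilon a_h,\epsilon a_h$ tend to $w_i^{(l)}(0)/l!$. For small $\epsilon$ they too can be prescribed freely. So there is $w\in V$ with $w_i(\epsilon a_j)=\alpha_j$ and $\epsilon w_i'(\epsilon a_j)=\beta_j$ for all $i,j$. Take $u=v/\epsilon$. □

We now construct the second layer. Let $a_1,\dots,a_h$ be the discontinuities of $\sigma$, which include its singular points. Call $a$ a *jump* if $\sigma(a-)\ne\sigma(a+)$ in $[-\infty,\infty]$. Choose $\delta>0$ so that every jump has size greater than $4\delta$. Choose $R>2\max|a_j|$ so that $\sigma$ oscillates by less than $\delta$ on each half-line $\pm y\ge R/2$. Apply Lemma 5 with
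$$(\alpha_j,\beta_j)=\begin{cases}(1,0)&\sigma(a_j+)<\sigma(a_j-),\\(-1,0)&\sigma(a_j+)>\sigma(a_j-),\\(0,-1)&\sigma(a_j+)=\sigma(a_j-)=+\infty,\\(0,1)&\text{otherwise.}\end{cases}$$
For small $\eta>0$, put
$$g=\sigma(u+\eta w)-\sigma(u)\in\mathcal N_2(\mathbf R).$$

Where $|u|>R$, we have $|\eta w|\le|u|/2$, so $|g|<\delta$. Also $g\to0$ on a side where $u\to+\infty$.

Where $|u|\le R$, write $y=u(x)$ and $y'=y+\eta W(y)$. Outside fixed small neighbourhoods of the $a_j$, uniform continuity gives $|g|<\delta$. Let $y$ be near some $a=a_j$. Apart from the finitely many points where $y=a$ or $y'=a$, there are three cases.

(i) $y$ and $y'$ lie on the same side of $a$, and the limit of $\sigma$ from that side is finite. Then $|g|<\delta$.

(ii) They lie on the same side and the limit is infinite. Then $\sigma$ is strictly monotone there, and our choice of $(\alpha_j,\beta_j)$ moves $y$ in the direction in which $\sigma$ increases. So $g>0$.

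(iii) They lie on opposite sides. This happens on an interval if $a$ is a jump, and never otherwise. By the choice of $\alpha_j$, the jump is crossed downwards, so $g<-2\delta$.

For the third layer, suppose first that $\sigma$ has a jump. Outside a finite set, either $g>-\delta$ or $g<-2\delta$, and each holds on some interval. For large $K$, the function $\sigma(K(g+3\delta/2))$ is bounded and nonconstant.

Suppose next that there is no jump. Then $g$ is bounded below. It is nonconstant, being positive on an interval by (ii) and having the limit $0$ on some side. Let $\mu$ be its essential infimum and $p$ the largest singular point of $\sigma$. Then $|\sigma(p+)|=\infty$. For each $\tau>0$, the function $\sigma(p+\tau+g-\mu)$ is bounded.

On an interval where $g-\mu$ exceeds a positive constant, this function is bounded independently of $\tau$. On an interval where $0\le g-\mu<\tau$, its modulus is arbitrarily large for small $\tau$. Hence it is nonconstant for small $\tau$.

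In both cases Lemma 1 gives $d(\sigma)\le3$. □

The bound is attained by an elementary function with two singular points.

**Theorem 4** *Let $\Phi(y)=\exp\exp(y^{-2})$ for $y\ne0$, $\Phi(0)=0$, and*
$$\sigma(y)=\frac1{1+e^{-y}}+\Phi(y-1)-\Phi(y+1).$$
*Every bounded element of $\mathcal N_1(\mathbf R)$ or $\mathcal N_2(\mathbf R)$ is constant. Thus $d(\sigma)=3$.*

The proof uses the following observation.

**Lemma 6** *Let $u_1,\dots,u_N$ be nonzero real analytic germs vanishing at $x_0$, with distinct squares. Every nontrivial combination of the $\Phi(u_k)$ is unbounded as $x\downarrow x_0$.*

**Proof.** The functions $f_k=u_k^{-2}$ are meromorphic, and $f_k\ge c(x-x_0)^{-2}$ for some $c>0$. Any two of them can be ordered so that $f_k-f_l\ge(x-x_0)^\nu$ for some $\nu$, just to the right of $x_0$. Then $e^{f_k}-e^{f_l}\ge e^{f_l}(f_k-f_l)\to\infty$. So $\Phi(u_k)/\Phi(u_l)\to\infty$, and one term dominates. □

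**Proof of Theorem 4.**

Since $\sigma(y)+\sigma(-y)=1$, a nonconstant $v\in\mathcal N_1(\mathbf R)$ has the form $c_0+\sum c_i\sigma_{b_i,s_i}$, with $c_i\ne0$ and distinct pairs $(b_i,s_i)$. So $v$ is a real analytic function plus a finite sum
$$\sum_{z,s}d(z,s)\,\Phi\big((x-z)/s\big).$$
If $d(z,s)\neq0$ for some $s$, then $v$ tends to the same infinity on both sides of $z$, with the sign of $d(z,s)$ for the largest such $s$. Everywhere else $v$ is analytic.

For $s=\max s_i$, the numbers $d(z,s)$ add up to zero. They are not all zero, as the largest $b_i$ with $s_i=s$ shows. Hence $v$ tends to $+\infty$ at some point and to $-\infty$ at another. It therefore has a zero at which it is analytic.

Also, $v$ extends meromorphically to $\mathbf C$ minus a finite set, so elements of $\mathcal N_1(\mathbf R)$ that agree on an interval coincide. Nonconstant affine functions have these two properties as well.

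Now let $f\in\mathcal N_\ell(\mathbf R)$ be nonconstant, with $\ell=1$ or $2$. Write $f=c_0+\sum c_i\sigma(v_i)$, where $c_i\ne0$, the $v_i\in\mathcal N_{\ell-1}(\mathbf R)$ are nonconstant, and $v_i\ne\pm v_k$ for $i\ne k$. Define $c(\pm v_i)=\pm c_i$, and $c=0$ on all other functions. Up to a bounded function,
$$f=\sum_{\{u,-u\}}\big(c(u+1)-c(u-1)\big)\Phi(u).$$

Since $c$ is nonzero and finitely supported, some $u$ has a nonzero coefficient. Let $x_0$ be a zero of this $u$ at which it is analytic. Every other term is either bounded near $x_0$ or has an analytic argument vanishing there. By Lemma 6, $f$ is unbounded. Lemma 1 and Theorem 3 now give $d(\sigma)=3$. □

## 3 Conclusion

The depth of a tame sigmoidal function is $1$, $2$ or $3$, and each value occurs. We have not found a criterion separating depth $2$ from depth $3$, or one for depth $1$ when $\sigma$ lacks the symmetry of Corollary 1. The table places the results among earlier ones.

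| Papers | Activation function | Approximation in | Hidden layers |
|---|---|---|---|
| [3] | Continuous sigmoidal | $C(K)$ | 1 |
| [4] | Locally bounded, piecewise continuous, non-polynomial | $C(K)$ | 1 |
| [2] | Monotone sigmoidal | $C_0(\mathbf R^n)$ | 1 |
| [1] | Bounded sigmoidal | $C(\bar{\mathbf R}^n)$ | 1 |
| [5] | Continuous, non-polynomial, asymptotically polynomial | $C_0(\mathbf R^n)$ | 1 |
| This paper | Tame sigmoidal, regular singularities | $C(\bar{\mathbf R}^n)$ | 1 |
| This paper | Tame sigmoidal, arbitrary singularities | $C(\bar{\mathbf R}^n)$ | At most 3 (sharp) |

## Appendix

A structure on the real field is *o-minimal* if every definable subset of $\mathbf R$ is a finite union of points and intervals. One example is $\mathbf R_{\mathrm{an},\exp}$, generated by exp and the restricted analytic functions. We use the following standard facts (see [10]).

Tame functions include exp, log and real powers. They are closed under arithmetic operations, composition, differentiation and definition by finitely many cases.

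For each $k$, a tame function of one variable is $C^k$ outside a finite set, and this set can be chosen so that the function is constant or strictly monotone on each remaining interval. In particular, its one-sided limits exist in $[-\infty,\infty]$, and it has bounded variation if it is bounded.

One-sided tame germs form a differential field with constants $\mathbf R$. So they are linearly independent if and only if their Wronskian is a nonzero germ, in which case it has no zeros near the point. If tame functions are independent on every subinterval of an interval, their Wronskian has finitely many zeros there.

**Theorem A** ([1, Theorem 4], [5, Section 3]). *If $\chi\in C_0(\mathbf R)$ is nonzero, then every $f\in C_0(\mathbf R^n)$ is a uniform limit on $\mathbf R^n$ of sums $\sum c_i\chi(y_i\cdot x+\theta_i)$.*

**Theorem B** (Landau; [11, Ch. II, §5]). *Let $w$ be locally integrable on $[0,\infty)$ and eventually of one sign. If the abscissa of convergence of $\int_0^\infty w(t)e^{-zt}\,dt$ is finite, then it is a singular point of the transform.*

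**Theorem C** (Artin-Rees; [12, Ch. 10]). *Let $\mathfrak m$ be an ideal of a Noetherian commutative ring, $X$ a finitely generated module, and $Y$ a submodule. Then $Y\cap\mathfrak m^NX\subset\mathfrak mY$ for all large $N$.*
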